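# ON THE STATIONARY VALUES OF A QUADRATIC ON THE UNIT SPHERE: A PROOF ALONG A CHORD

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Fix a Hermitian matrix $A$ of order $n$, possibly singular or indefinite, and a vector $b\in\mathbb C^n$. Consider the real function

$$\Phi(x)=(x-b)^HA(x-b)\tag{1.1}$$

on the sphere $S=\{x:x^Hx=1\}$. Forsythe and Golub [3, Theorem (4.1)] found all its stationary points, and proved that the stationary values increase strictly with the Lagrange multiplier. This note gives a short proof of their whole theorem, degenerate cases included. The theorem is stated in §4.

The difficulty lies in the ordering of the values. In [3] it is obtained by following level curves in the plane of a complex multiplier, integrating across the gaps between them, and treating the degenerate cases separately. A footnote there reports that Kahan could avoid the complex plane. Burrows [1] and Spjøtvoll [7] returned to the problem, and, as I recall, the ordering for real data already occurs in Draper [2].

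The simplest earlier proof known to me rests on an identity of Gander [4]: for stationary points $x,y$ with multipliers $\lambda,\mu$,

$$\Phi(y)-\Phi(x)=\tfrac12(\mu-\lambda)\|y-x\|^2.\tag{1.2}$$

Gander treats least squares problems. Wang, Song and Xia [8, Lemma 3.1 and Remark 3.1] give the argument for real nonconvex quadratics. They multiply each of the two Lagrange equations by each of the two points, combine the four resulting equations so as to eliminate the matrix and the linear term from the difference of values, and finish with the Cauchy–Schwarz inequality. I compare with that version, since I have not seen Kahan's proof and have not had the texts of [1], [2], [4], [7] at hand.

The theorem and (1.2) are thus known. What is offered here is the argument of §3, which has three advantages.

(a) It needs no elimination and no formula for a stationary value or for the difference of two. The ordering comes from the fact that a parabola is monotone on each side of its vertex.

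(b) It uses only that $\Phi$ has degree at most two along a line. Eigenvalues play no part, so there are no degenerate cases to consider.

(c) It supplies the geometrical reason for the ordering which was found wanting in [3, §6]; see §5.

Two ingredients are standard. The Lagrangian (3.2) is the usual tool for recognizing a global extremum when its Hessian is semidefinite, as in Moré and Sorensen [5]; here it is used on one chord, with no assumption on the Hessian. The description of the stationary points in §2 is that of [3, §3], arranged as the intersection of a flat with a sphere, as is customary in trust-region problems [6, §2]. No result of these papers is assumed.

Regard $\mathbb C^n$ as a real Euclidean space with inner product $u\cdot v=\operatorname{Re}u^Hv$. Then $\operatorname{grad}\Phi(x)=2A(x-b)$ and $\operatorname{grad}\|x\|^2=2x$. To say that $\Phi$ is stationary on $S$ at $x$ is to say that its gradient is orthogonal to the tangent space $\{v:v\cdot x=0\}$, that is, a real multiple of $x$. So the stationary points are exactly the solutions of

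$$A(x-b)=\lambda x,\qquad \|x\|=1,\qquad \lambda\text{ real}.\tag{1.3}$$

DEFINITION. As in [3], $x$ *belongs to* $\lambda$ when (1.3) holds. The *spectrum* of $(A,b)$ is the set of those $\lambda$ to which some vector belongs.

**2. One multiplier: a flat meets the sphere.** Take orthonormal eigenvectors $u_1,\dots,u_n$ of $A$, with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $x_i,b_i$ denote coordinates in this basis. For a fixed real $\lambda$, the first equation of (1.3) reads

$$(\lambda_i-\lambda)x_i=\lambda_ib_i,\qquad i=1,\dots,n.\tag{2.1}$$

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put

$$g(\lambda)=\sum_{i=1}^n\frac{\lambda_i^2|b_i|^2}{|\lambda_i-\lambda|^2}.\tag{2.2}$$

The system (2.1) is solvable exactly when $g(\lambda)<\infty$. Its solutions are then $c_\lambda+v$, where $c_\lambda$ has coordinates $\lambda_ib_i/(\lambda_i-\lambda)$ and $v$ ranges over $N_\lambda=\ker(A-\lambda I)$. Since $c_\lambda\perp N_\lambda$ and $\|c_\lambda\|^2=g(\lambda)$, the vectors belonging to $\lambda$ are precisely

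$$c_\lambda+v,\qquad v\in N_\lambda,\quad \|v\|^2=1-g(\lambda).\tag{2.3}$$

**3. Two multipliers: a parabola over the chord.**

(3.1) THEOREM. *If $x$ belongs to $\lambda$ and $y$ belongs to $\mu>\lambda$, then $\Phi(y)>\Phi(x)$.*

*Proof.* A unit vector has at most one multiplier, so $x\ne y$. On $S$ the quadratic

$$\Psi(z)=\Phi(z)-\lambda\|z\|^2\tag{3.2}$$

differs from $\Phi$ by a constant. By (1.3), its gradient is zero at $x$, and is the outward normal $2(\mu-\lambda)y$ at $y$.

Travel along the chord from $x$ to $y$. The slope of $\Psi$ is zero at the start. It is positive at the end, where the chord points out of the sphere: $y\cdot(y-x)=1-x\cdot y>0$. The slope of a quadratic varies linearly, so it is positive everywhere after the start. Hence $\Psi(y)>\Psi(x)$, that is, $\Phi(y)>\Phi(x)$. ∎

**4. The main result.** Together, §2 and §3 give the theorem of Forsythe and Golub.

(4.1) THEOREM. *Let $A$ be any Hermitian matrix of order $n$, let $b\in\mathbb C^n$, and define $g$ by* (2.2).

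(i) *The spectrum of $(A,b)$ is made up of the real roots of $g(\lambda)=1$ and the eigenvalues $\lambda$ of $A$ with $g(\lambda)<1$. The vectors belonging to these numbers are exactly the stationary points of $\Phi$ on $S$.*

(ii) *If $\lambda$ is real and $g(\lambda)=1$, the only vector belonging to $\lambda$ is $c_\lambda$. If $\lambda$ is an eigenvalue of multiplicity $m$ and $g(\lambda)<1$, the vectors belonging to $\lambda$ form the sphere of center $c_\lambda$ and radius $\sqrt{1-g(\lambda)}$ in the $m$-dimensional complex flat $c_\lambda+N_\lambda$.*

(iii) *The spectrum is a finite nonempty set $\Lambda_1<\dots<\Lambda_p$. For every choice of vectors $x^j$ belonging to $\Lambda_j$,*

$$\Phi(x^1)<\Phi(x^2)<\dots<\Phi(x^p).$$

*These values do not depend on the choice. The first is the minimum of $\Phi$ on $S$, and the last is the maximum.*

*Proof.* Parts (i) and (ii) are read off from (1.3) and (2.3), since $N_\lambda$ contains a nonzero vector exactly when $\lambda$ is an eigenvalue.

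Apart from eigenvalues of $A$, the spectrum consists of zeros of the rational function $g-1$, which tends to $-1$ at infinity. So the spectrum is finite. The inequalities are (3.1). If $x$ and $y$ belong to the same $\lambda$, the slope of $\Psi$ vanishes at both ends of the chord, hence throughout, and so $\Phi(x)=\Phi(y)$. Finally, $\Phi$ attains its minimum and maximum on the compact set $S$, and does so at stationary points. Thus the spectrum is nonempty, and the extreme values are the first and last in the list. ∎

*Remark.* The set in (ii) is the one called an $(m-1)$-sphere in [3]. Its real dimension is $2m-1$. When $A$, $b$ and $x$ are all required to be real, the same proof applies in $\mathbb R^n$ and the dimension is $m-1$.

The proof of the main result is now complete. The remaining sections are supplements to it.

**5. Geometrical interpretation.** The level surfaces of $\Phi$ are quadrics with center $b$. Passing to $\Psi$ replaces them by quadrics which cut $S$ in the same sets, but have the stationary point $x$ as a center. A point $y$ therefore lies higher than $x$ exactly when $\Psi$ is increasing at $y$ in the direction away from $x$.

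If $y$ is another stationary point, $\Psi$ has no derivative tangent to $S$ there, so all directions leading out of the sphere give the same sign. We may then move away from the origin instead of away from $x$, and in that direction the derivative is $2(\mu-\lambda)$. This is why the largest multiplier gives the maximum.

The size of the rise, which the proof did not need, is also visible. At $x+t(y-x)$ the derivative of $\Psi$ with respect to $t$ is

$$2t(\mu-\lambda)(1-x\cdot y)=t(\mu-\lambda)\|y-x\|^2.$$

Gander's identity (1.2) thus gives the area of the triangle under the graph of the slope.

A second point left without geometrical explanation in [3, §6] is why the multiplier equals $\lambda_k$ when $b_k=0$ and stationary points occur in mirror pairs. In that case the reflection $x_k\mapsto-x_k$ preserves $\Phi$ and $S$. It carries a stationary point with $x_k\neq0$ to a different one with the same multiplier $\lambda$. As in §4, $\Psi$ is constant on the chord joining them. But this chord is parallel to a scalar multiple of $u_k$, so the second derivative of $\Psi$ with respect to distance along it is $2(\lambda_k-\lambda)$. Hence $\lambda=\lambda_k$.

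**6. Complex multipliers.** On the way to their main theorem, Forsythe and Golub prove an ordering for the complex roots of $g(\lambda)=1$, assuming that no $\lambda_ib_i$ vanishes [3, Theorem (2.7)]. We have not used it. It too has a short proof, by a complex form of (1.2), and the assumption can be dropped.

(6.1) THEOREM. *Let $x,y\in S$ satisfy $A(x-b)=\lambda x$ and $A(y-b)=\mu y$, where $\lambda,\mu$ are complex. Then $\Phi(y)-\Phi(x)$ has the sign of $\operatorname{Re}\mu-\operatorname{Re}\lambda$.*

*Proof.* If $x=y$, both quantities vanish. Otherwise $w=1-x^Hy$ has positive real part, and so has $1/w$. Since $A$ is Hermitian,

$$\begin{aligned}\Phi(y)-\Phi(x)&=(y-x)^HA(y-b)+(x-b)^HA(y-x)\\&=\mu\,(y-x)^Hy+\bar\lambda\,x^H(y-x)=(\mu-\bar\lambda)\,w.\end{aligned}$$

The left side is real. Divide by $w$ and take real parts. ∎

Theorem (2.7) of [3] is the case in which $\lambda,\mu$ are not eigenvalues of $A$, $g(\lambda)=g(\mu)=1$, and $x=(A-\lambda I)^{-1}Ab$, $y=(A-\mu I)^{-1}Ab$.

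## REFERENCES

[1] J. W. Burrows, *Maximization of a second-degree polynomial on the unit sphere*, Math. Comp., 20 (1966), pp. 441–444.

[2] N. R. Draper, *"Ridge analysis" of response surfaces*, Technometrics, 5 (1963), pp. 469–479.

[3] G. E. Forsythe and G. H. Golub, *On the stationary values of a second-degree polynomial on the unit sphere*, J. Soc. Indust. Appl. Math., 13 (1965), pp. 1050–1068.

[4] W. Gander, *Least squares with a quadratic constraint*, Numer. Math., 36 (1980/81), pp. 291–307.

[5] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[6] N. Rontsis, P. J. Goulart and Y. Nakatsukasa, *An active-set algorithm for norm constrained quadratic problems*, arXiv:1906.04022, 2019.

[7] E. Spjøtvoll, *A note on a theorem of Forsythe and Golub*, SIAM J. Appl. Math., 23 (1972), pp. 307–311.

[8] J. Wang, M. Song and Y. Xia, *Trust-region and $p$-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points*, arXiv:2108.07963, 2021.
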